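# Easy to Learn, Hard to Sample: A Sharp Computational Threshold for Posteriors Over Markov Equivalence Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distribution over Markov equivalence classes that is proportional to the exponentiated BIC score. The data are $N\approx n^c$ independent observations of a sparse, faithful Gaussian Bayesian network on $n$ variables, whose class can be recovered in polynomial time. For $c>4$ the distribution concentrates on that class. For every $2<c<4$, we prove that sampling from it is NP-hard under randomised reductions, and that so is maximising the score. This holds for typical data from networks of maximum degree three without hidden variables, even if the true graph is given. For a general penalty of $a\log n$ per edge, the threshold lies at $a=2$. For $1<a<2$ we also determine the exponent of the best additive approximation to the optimal score, and show unconditionally that the Causal Zig-Zag sampler can need time $\exp(n^{2-a-\varepsilon})$ to mix.

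**Keywords:** Causal Discovery; Markov Equivalence Classes; MCMC; BIC; Computational Complexity.

## 1. Introduction

A Bayesian network describes the joint law of $n$ variables by a directed acyclic graph (DAG). Observational data in general determine only the Markov equivalence class of this graph. A point estimate of the class is obtained by maximising a score such as the Bayesian Information Criterion (BIC). To quantify uncertainty, one samples classes in proportion to the exponentiated score. This is the usual approximation to the posterior under a uniform prior on classes, and we call it the posterior for short.

Schauer and Wienöbst (2023) tie the two tasks together. Their Causal Zig-Zag sampler moves by the operators of Greedy Equivalence Search (GES; Chickering, 2002), and it approaches GES as a coldness parameter $\beta$ grows. Since GES finds the true class in the large-sample limit, they argue that the sampler locates the posterior mass effectively. They propose it for uncertainty quantification in situations where GES applies.

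This raises a basic question. Suppose the data are plentiful and come from a sparse faithful network, so that the true class is easy to find. Can the posterior then be sampled efficiently, by this or any other method?

We show that in general it cannot, and that the difficulty begins at the point where the posterior stops being a point mass. Let the score charge $a\log n$ per edge. Our contributions are the following.

1. For $a>2$, the posterior concentrates on the true class, so sampling is easy. For $1<a<2$, the true class is still easy to find, but every class has vanishing mass (Theorem 2).
2. For $1<a<2$, sampling is NP-hard at every coldness $\beta\in[1,\infty]$. It is also NP-hard to come within $n^{2-a-\varepsilon}$ of the optimal score, whereas the true class comes within $n^{2-a+o(1)}$. This is the main result (Theorem 8).
3. In the same range, the Causal Zig-Zag sampler and its reversible counterpart can have mixing time at least $\exp(n^{2-a-\varepsilon})$, without any complexity assumption (Theorem 9).

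As a first illustration, take the ordinary BIC with $N\approx n^c$ observations, so that $a=c/2$.

| Sample size | Finding the true class | Posterior | Sampling, or maximising BIC |
|---|---|---|---|
| $c>4$ | polynomial time | concentrated on the true class | polynomial time |
| $2<c<4$ | polynomial time | diffuse | NP-hard |

A second illustration shows the mechanism. Below the threshold, a posterior draw contains about $n^{2-a}$ spurious edges. Suppose the network has two independent parts, in which large groups of variables $A_1$ and $A_2$ are ancestors of groups $D_1$ and $D_2$, respectively. Spurious edges can run from $D_1$ to $A_2$ or from $D_2$ to $A_1$, but having both would close a cycle. So the posterior must choose. With many groups, the best choice solves an NP-hard ordering problem. The work lies in showing that neither sampling noise nor reorientation of true edges lets the posterior avoid this problem.

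## 2. Related work

Chickering (1996) proved that score maximisation is NP-hard, using a specially constructed prior and a single observation. Chickering et al. (2004) proved hardness in the large-sample limit for distributions with hidden variables, and Bhattacharyya et al. (2024) extended this to a promise version. Wienöbst et al. (2025) stress that the classical constructions do not apply to the common setting of a sparse DAG over the observed variables. In that setting, the PC algorithm recovers the true class in polynomial time (Spirtes et al., 2000; Kalisch and Bühlmann, 2007). We know of no earlier hardness result, for sampling or for optimisation, on typical data from such a network.

On the positive side, Zhou and Chang (2023) prove rapid mixing of a GES-type sampler under conditions that also make the posterior concentrate on one class. Their examples of slow mixing concern particular chains. The statistical role of the penalty $2\log n$ is known from the extended BIC: Foygel and Drton (2010) prove consistency for $a>2$ among decomposable undirected models. Theorem 2(ii) is an analogue for the posterior over all equivalence classes. We need it to show that the hardness threshold is sharp.

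Several tools are borrowed. The ordering problem follows the reduction from linear arrangement to scheduling by Lawler (1978). The wiring uses two consecutive butterfly networks and a majority argument familiar from fault-tolerant switching (Pippenger and Lin, 1994). The likelihood estimates use the Chernoff bound for convex sets (Csiszár, 1984) and characteristic imsets (Hemmecke et al., 2012).

## 3. Preliminaries

**Graphs and notation.** A triple $x-z-y$ is *unshielded* if $x$ and $y$ are not adjacent. It is a *v-structure* if, in addition, $x\to z\leftarrow y$. Two DAGs are Markov equivalent exactly if they have the same adjacencies and v-structures (Verma and Pearl, 1990). We write $\gamma,\eta$ for equivalence classes and $|G|$ for the number of edges of $G$.

For a positive definite matrix $\Omega$, let $\Omega_{v|S}$ be the conditional variance and $r_{xy|S}(\Omega)$ the partial correlation. "With high probability" (whp) means with probability $1-o(1)$ over the data. The notation $\tilde O$ hides powers of $\log n$.

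**Networks.** The class $\mathcal N(d,\rho)$ consists of the pairs $(G_*,\Sigma)$ in which $G_*$ is a DAG of maximum degree at most $d$ and $\mathrm N(0,\Sigma)$ is Markov and faithful to $G_*$. We further require $|r_{xy|S}(\Sigma)|\ge\rho$ in each of these cases:

- $x$ and $y$ are adjacent;
- $x-z-y$ is a v-structure and $z\in S$;
- $x-z-y$ is any other unshielded triple and $z\notin S$.

This is a weak form of restricted strong faithfulness (Uhler et al., 2013). The constants $d,\rho$ are fixed, and $\gamma_*$ denotes the class of $G_*$.

**Scores and targets.** Fix a rational $c>1$ and a real $a>1$. Let $\hat\Sigma$ be the second-moment matrix of $N=\lceil n^c\rceil$ independent draws from $\mathrm N(0,\Sigma)$. For a penalty $\alpha=(a+o(1))\log n$, put
$$
\ell_\Omega(G)=-\frac N2\sum_v\log\Omega_{v|\operatorname{Pa}_G(v)},\qquad s(G)=\ell_{\hat\Sigma}(G)-\alpha|G|.
$$
Up to a constant, $\ell_{\hat\Sigma}(G)$ is the maximised log-likelihood, so $s$ is constant on classes. The BIC has $\alpha=\frac12\log N$. The target at coldness $\beta\in[1,\infty)$ is
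$$
\pi_\beta\{\gamma\}\propto\exp(\beta s(\gamma)),
$$
and $\pi_\infty$ is uniform on the maximisers of $s$. Throughout,
$$
\theta=e^{-\alpha},\qquad K=n^2\theta=n^{2-a+o(1)},\qquad w(\gamma)=e^{s(\gamma)-s(\gamma_*)}.
$$
We call $w(\gamma)$ the *weight* of $\gamma$. Algorithms read the data to polynomially many digits.

**Operators and samplers.** Two classes are *neighbours* if they contain DAGs that differ by the insertion of one edge. Every neighbour of $\gamma$ is obtained by a GES operator, which is determined by an ordered pair of vertices and a clique of $\gamma$ (Chickering, 2002, Theorems 15 and 17).

The Zanella process jumps from $\gamma$ to a neighbour $\eta$ at rate $g(\pi\{\eta\}/\pi\{\gamma\})$, where $g(t)=tg(1/t)$. The Causal Zig-Zag sampler carries a direction $\pm1$. It uses these rates for insertions in one direction and for deletions in the other. Its changes of direction leave the class fixed, and its stationary law is $\pi$ times the uniform law on directions (Schauer and Wienöbst, 2023). We assume $g(t)\le\sqrt t$, which covers $\sqrt t$, $\min(1,t)$ and $t/(1+t)$.

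## 4. The classes that carry posterior mass

Call a DAG *compatible* if it contains all adjacencies of $G_*$, and every triple unshielded in both graphs is a v-structure in both or in neither. This is a property of the class. The edges between vertices not adjacent in $G_*$ are *extra*, and $k(\gamma)$ is their number. The only compatible class with $k(\gamma)=0$ is $\gamma_*$.

**Proposition 1.** *For networks in $\mathcal N(d,\rho)$, there are a number $\theta_+=\tilde O(\theta)$ and an event $\mathcal G$ holding whp with the following properties.*

*(a) For every set $E$ of vertex pairs,*
$$
\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_\gamma e^{k(\gamma)}w(\gamma)\Big]\le\theta_+^{|E|},
$$
*where the sum runs over the compatible classes whose set of extra adjacencies is $E$.*

*(b) On $\mathcal G$, the incompatible DAGs have total weight at most $\exp(-\rho^2N/9)$.*

The proof is in Appendix A. The point of (a) is that overfitting contributes only a polylogarithmic factor per extra edge, however many true edges are reversed.

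**Theorem 2.** *For networks in $\mathcal N(d,\rho)$, the following hold whp.*

*(i) A polynomial-time algorithm finds $\gamma_*$.*

*(ii) If $a>2$, then $\pi_\beta\{\gamma_*\}=1-o(1)$ for all $\beta\in[1,\infty]$.*

*(iii) If $1<a<2$, then $\max_\gamma\pi_1\{\gamma\}=o(1)$ and $\max s-s(\gamma_*)\le n^{2-a+o(1)}$.*

**Proof.** (i) By a union bound, whp all sample partial correlations with $|S|\le d$ are within $\rho/3$ of their population values. Declare $x,y$ non-adjacent if $|r_{xy|S}(\hat\Sigma)|<\rho/2$ for some such $S$. Declare an unshielded triple $x-z-y$ a v-structure if $z$ is not in that set. Non-adjacent vertices are separated by the parents of one of them, so the definition of $\mathcal N(d,\rho)$ makes all these decisions correct.

(ii) Summing (a) over $E\ne\emptyset$ gives at most $(1+\theta_+)^{n^2}-1=o(1)$. With (b) and Markov's inequality, $\sum_{\gamma\ne\gamma_*}w(\gamma)=o(1)$ whp. Raising these weights to a power $\beta\ge1$ only decreases them.

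(iii) Summing (a) over all $E$ shows that whp the sum of $e^{k(\gamma)}w(\gamma)$ over compatible classes is at most $\exp(\tilde O(K))$. With (b), this gives the bound on the score. It also shows that classes with more than $n^2/4$ edges have total mass $o(1)$. Every other class $\gamma$ has at least $n^2/5$ neighbours with one more edge, each of weight at least $\theta w(\gamma)$. Hence $\pi_1\{\gamma\}\le5/K=o(1)$. ∎

## 5. Networks that encode an ordering problem

From now on $1<a<2$.

**The ordering problem.** Let $\mathcal H$ be a list of subsets of $[m]$ of size one or two, with repetitions allowed. A relation $R\subseteq\mathcal H\times[m]$ is *acyclic* if the digraph with arcs $i\to h$ for $i\in h$ and $h\to i$ for $(h,i)\in R$ has no directed cycle. Let $\mathrm{OPT}$ be the largest size of an acyclic relation.

**Lemma 3.** *Deciding whether $\mathrm{OPT}$ is at least a given number is NP-hard, even if $|\mathcal H|=m^2$.*

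**Proof.** By topological sorting, $R$ is acyclic exactly if some permutation $\tau$ of $[m]$ satisfies $\tau_i>\max_{j\in h}\tau_j$ for all $(h,i)\in R$. Therefore
$$
\mathrm{OPT}=\max_\tau\sum_{h\in\mathcal H}\Big(m-\max_{j\in h}\tau_j\Big).
$$
Given a graph $H$ on $[m]$, list each edge twice and each singleton $\{i\}$ exactly $m-\deg(i)$ times. Then $|\mathcal H|=m^2$. Since $2\max(\tau_i,\tau_j)=\tau_i+\tau_j+|\tau_i-\tau_j|$,
$$
\mathrm{OPT}=m^3-\frac{m^2(m+1)}2-\min_\tau\sum_{ij\in H}|\tau_i-\tau_j|.
$$
Deciding whether this minimum is at most a given number is the simple optimal linear arrangement problem, which is NP-complete (Garey et al., 1976). ∎

**The network.** Choose $M\ge\max(m,|\mathcal H|)$ and a large constant integer $q$. Put $L=M^5$, and let $W=2^p$ be the least power of two with $W\ge M^q$. All limits are taken as $M\to\infty$.

We first define a diagram. For $i\in[m]$, $h\in\mathcal H$ and $x\in\{0,1\}^p$, its *nodes* are the *strands* $A(i,x)$ and $D(h,x)$ and the *switches* $(i,t,x)$, $0\le t\le2p$. Its arcs are:

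- $A(i,x)\to(i,0,x)$;
- $(i,t-1,x)\to(i,t,x)$ and $(i,t-1,x)\to(i,t,x')$, where $x'$ is $x$ with bit $t$ flipped if $t\le p$, and with bit $t-p$ flipped otherwise;
- $(i,2p,x)\to D(h,x)$ whenever $i\in h$.

Write $A_i$ and $D_h$ for the corresponding groups of $W$ strands.

To obtain $G_*$, replace each node by a directed path consisting, in order, of:

1. two initial vertices;
2. one entry vertex for each incoming arc;
3. for strands only, $M$ *buffer* vertices followed by $L$ *body* vertices;
4. one exit vertex for each outgoing arc.

Give the second vertex of the path one further parent, which also belongs to the node and has no other edges. Thus each node begins with a v-structure. Finally, turn each arc into an edge from its exit vertex to its entry vertex.

The DAG $G_*$ has maximum degree three. Its skeleton has no cycle shorter than eight, because the diagram is simple and bipartite and distinct arcs use distinct vertices. The variables are
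$$
X_v=b\sum_{u\in\operatorname{Pa}(v)}X_u+U_v,
$$
with independent standard normal $U_v$ and a small rational absolute constant $b>0$.

There are $T=(m+|\mathcal H|)W$ strands and $O(TM)$ vertices outside the bodies. Hence
$$
M^q\le n\le M^{q+7},\qquad TL\le n,\qquad WL\ge n/(3M),
$$
and only $O(n/M^4)$ vertices lie outside the bodies. We take $q$ so large that
$$
W,\quad K,\quad (n\theta)^{-1},\quad \theta^{-b^2}\quad\text{are all at least }M^{100}. \tag{1}
$$
Powers of $\log n$ are $M^{o(1)}$. Our error allowance will be $\Delta=K/M^3$.

**Lemma 4.** *For small $b$, the three partial correlation bounds of Section 3 hold with $\rho=b^2/2$. The law of the data is within total variation distance $o(1)$ of its law under a network $(G_*,\Sigma')\in\mathcal N(3,\rho)$.*

**Proof.** Write $X=BX+U$. Then $\Sigma^{-1}=I-Q$ with $Q=B+B^\top-B^\top B$ and $\|Q\|=O(b)$. The precision matrix of the variables in $S\cup\{x,y\}$ is a Schur complement of $I-Q$. Expanding it in a Neumann series gives diagonal entries $1+O(b^2)$ and
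$$
r_{xy|S}=b\,\mathbf 1\{x,y\text{ adjacent}\}-b^2\,\#\{\text{common children}\}+b^2\,\#\{z\notin S\text{ adjacent to both}\}+O(b^3),
$$
with an absolute constant in the error term. The ends of an unshielded triple have only one common adjacent vertex. So the three cases give $b$, $-b^2$ and $b^2$, up to $O(b^3)$.

Faithful choices of edge coefficients are dense (Spirtes et al., 2000, Theorem 3.2). Choose one within $2^{-n}$ of ours. It preserves the three bounds and changes the law of the $N$ observations by $o(1)$ in total variation. ∎

We may therefore treat the constructed network as a member of $\mathcal N(3,\rho)$.

**Plain edges and cores.** Let $G$ be a compatible DAG. An extra edge is *short* if its ends are at distance two in the skeleton of $G_*$. A node is *damaged* if it contains an end of a short extra edge. We call the following strands *good*, and all others *bad*:

- $A(i,x)$, if it is undamaged and reaches more than half of the switches $(i,p,\cdot)$ through undamaged nodes;
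- $D(h,x)$, if it is undamaged and, for each $i\in h$, more than half of the switches $(i,p,\cdot)$ reach it through undamaged nodes.

Here the ends of a path must be undamaged too.

An extra edge is *plain* if it joins the bodies of two distinct good strands and no other extra edge meets either strand. A *core* is a compatible class without plain edges. These notions depend only on the skeleton. Put
$$
R(G)=\{(h,i):\text{some plain edge points from a strand in }D_h\text{ to a strand in }A_i\}.
$$

For a body vertex $v$, let $v^-$ be its parent in $G_*$. For a potential edge $f=(u\to v)$ between different bodies, define
$$
\xi_f=-\frac N2\log\big(1-r_{uv|v^-}(\hat\Sigma)^2\big),\qquad w_f=\theta e^{\xi_f}.
$$
Such an edge is *allowed* by a relation $R$ unless it points from $D_h$ to $A_i$ with $(h,i)\notin R$. Let $\mathcal F_R$ be the family of sets of allowed edges that meet each strand at most once.

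**Lemma 5.** *Let $G$ be compatible, with class $\gamma$, with $j$ short extra edges, and with set of plain edges $F$.*

*(a) At most $10Mj$ strands are bad.*

*(b) The relation $R(G)$ is acyclic. Both $F$ and $R(\gamma):=R(G)$ depend only on $\gamma$.*

*(c) The class $\gamma_0$ of $G-F$ is a core. The pair $(\gamma_0,F)$ determines $\gamma$, and $w(\gamma)=w(\gamma_0)\prod_{f\in F}w_f$.*

*(d) If $R$ is acyclic and $F'\in\mathcal F_R$, then $G_*+F'$ is a compatible DAG whose set of plain edges is $F'$.*

**Proof.** (a) At most $2j$ nodes are damaged. For fixed $i$, there is exactly one path from each switch in layer $0$ to each switch in layer $p$. Every switch in these layers or between them lies on $W$ of the $W^2$ paths. An undamaged bad strand of $A_i$ loses at least $W/2$ paths. So there are at most $4j$ such strands in total.

In the same way, at most $4j$ switches in layer $2p$ lose half of their paths from layer $p$, and each of them feeds at most $M$ strands. Altogether at most $2j+4j+4Mj$ strands are bad.

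(b) In an undamaged node, the initial v-structure is unshielded in $G$, so $G$ retains it. Suppose that $G$ retains $x\to z$, that $x$ is in the node, and that $z\to y$ is in $G_*$. The triple $x-z-y$ is unshielded in $G$, so compatibility forces $z\to y$. By induction, all edges inside or leaving an undamaged node keep their direction.

Let $i\in h$, and take good strands in $A_i$ and $D_h$. Their two majorities share a switch. Hence every body vertex of the first strand is an ancestor in $G$ of every body vertex of the second. A cycle in the digraph of $R(G)$ would therefore give a directed cycle in $G$.

A plain edge $u\to v$ forms a v-structure with $v^-\to v$, so its direction depends only on $\gamma$.

(c) Plain edges lie in no triangle. Removing them preserves compatibility and the good strands, and makes no other edge plain. The v-structures of $G$ are those of $G-F$ together with the triples $u\to v\leftarrow v^-$ for $u\to v$ in $F$. So $(\gamma_0,F)$ determines $\gamma$. Adding such an edge changes the parent set of $v$ from $\{v^-\}$ to $\{v^-,u\}$, which multiplies the weight by $w_f$.

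(d) Suppose $G_*+F'$ has a directed cycle. It must use edges of $F'$. After entering a strand by such an edge, it must leave by an edge of $G_*$, so that strand is in some $A_i$. Likewise, each edge of $F'$ on the cycle starts in some $D_h$. In $G_*$, the group $A_i$ reaches $D_h$ only if $i\in h$. This yields a cycle in the digraph of $R$, a contradiction. No edge of $F'$ is short, so all strands are good and all edges of $F'$ are plain. ∎

The next two lemmas weigh the two factors in (c).

**Lemma 6.** *Whp, $\sum_{\gamma_0\text{ core}}e^{k(\gamma_0)}w(\gamma_0)\le e^\Delta$.*

**Proof.** By Proposition 1(a), we need to bound $\sum_E\theta_+^{|E|}$ over the sets $E$ of extra adjacencies of cores. Assign each member of $E$ the first type that applies:

1. it is short;
2. it has an end outside the bodies, or both ends in one strand;
3. it meets a bad strand;
4. it is none of these.

An edge of type 4 is not plain, so it shares a strand with another member of $E$. Choose a maximal collection of disjoint pairs of type 4 edges that share a strand. Call the paired edges and the edges of types 1–3 *anchors*. By maximality, every remaining edge shares a strand with an anchor.

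Given $l$ anchors, summing over the remaining edges contributes at most $(1+\theta_+)^{2lLn}\le2^l$, by (1). We account for this by giving each anchor weight $2\theta_+$. Given $j$ short edges, Lemma 5(a) shows that summing over type 3 contributes at most $(1+2\theta_+)^{10MjLn}\le2^j$.

There are at most $3n$ candidates for type 1, $O(n^2/M^4+nL)$ for type 2, and $T(Ln)^2\le n^3L$ for the pairs. Thus
$$
\log\sum_E\theta_+^{|E|}\le12n\theta_++O(n^2/M^4+nL)\,\theta_++4n^3L\theta_+^2=\tilde O(K/M^4)=o(\Delta).
$$
Markov's inequality completes the proof. ∎

For $\beta\in[1,\infty]$, let $Z_R$ be the $\ell^\beta$ norm of the vector $\big(\prod_{f\in F}w_f\big)_{F\in\mathcal F_R}$.

**Lemma 7.** *There is a non-random $\Gamma$ with $K/(M^2\log n)\le\Gamma\le\tilde O(K)$ such that whp all $w_f\le n^3$ and, for every $R\subseteq\mathcal H\times[m]$,*
$$
\big|\log Z_R-\log Z_\emptyset-\Gamma|R|\big|\le\Delta.
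$$

The proof is in Appendix B. Each pair added to $R$ thus earns the same reward $\Gamma$, and the errors are of order $\Delta=o(\Gamma)$.

## 6. Hardness of sampling and of score maximisation

**Theorem 8.** *There is an absolute constant $\rho>0$ such that the following holds for every rational $c>1$ and all $1<a<2$, $\beta\in[1,\infty]$ and $\varepsilon>0$. Suppose a randomised polynomial-time algorithm receives the data and $G_*$. Suppose that one of the following guarantees holds for every sufficiently large network in $\mathcal N(3,\rho)$:*

*(i) with probability at least $\varepsilon$ over the data, the law of its output is within total variation distance $1-\varepsilon$ of $\pi_\beta$;*

*(ii) with probability at least $\varepsilon$, it outputs a class $\gamma$ with $s(\gamma)\ge\max s-n^{2-a-\varepsilon}$.*

*Then $\mathrm{NP}=\mathrm{RP}$.*

**Proof.** Given an instance from Lemma 3, build the network with $M=m^2$. Take $q\ge3/\varepsilon$ large enough for (1). Then $n$ and $N$ are polynomial in $m$, and $\Gamma/2>n^{2-a-\varepsilon}$ for large $m$.

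Call $\gamma$ a *solution* if it is compatible and $|R(\gamma)|=\mathrm{OPT}$. We work on the events of Proposition 1 and Lemmas 6 and 7. Applying Lemma 5(b)–(d) to a largest acyclic relation gives
$$
\|w\|_\beta\ge Z_\emptyset\exp(\Gamma\cdot\mathrm{OPT}-\Delta),
$$
where the norm is over all classes. Also $\|w\|_\beta\ge w(\gamma_*)=1$.

For a fixed $R$, Lemma 5(c) maps the compatible classes with $R(\gamma)=R$ injectively to pairs consisting of a core and a member of $\mathcal F_R$. By Lemma 6 and $\|\cdot\|_\beta\le\|\cdot\|_1$, their weights have norm at most $e^\Delta Z_R$. There are at most $2^{M^2}$ relations, and only acyclic ones occur. Therefore
$$
\frac{\|w\,\mathbf 1_{\text{not a solution}}\|_\beta}{\|w\|_\beta}\le2^{M^2}e^{-\Gamma+3\Delta}+e^{-\rho^2N/9}\le e^{-\Gamma/2}. \tag{2}
$$
The last step uses $M^2+\Delta=o(\Gamma)$ and $\Gamma=o(N)$.

By (2), solutions have $\pi_\beta$-mass $1-o(1)$. So an algorithm of type (i) outputs a solution with probability at least $\varepsilon^2-o(1)$. For $\beta=\infty$, (2) says that every class whose score exceeds $\max s-\Gamma/2$ is a solution. So an algorithm of type (ii) outputs a solution with probability at least $\varepsilon-o(1)$.

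The reduction simulates the data to the required precision, which takes polynomial time with negligible error in total variation. It then runs the algorithm. It accepts if the output is compatible and $|R(\gamma)|$ reaches the given number. Both conditions can be checked in polynomial time. By Lemma 5(b), a no-instance is never accepted. A large yes-instance is accepted with probability bounded away from zero, and repetition gives an RP algorithm. ∎

The exponent in (ii) is optimal, since by Theorem 2 one can find $\gamma_*$ and thereby come within $n^{2-a+o(1)}$ of the maximum. The bound $a<2$ cannot be raised, since for $a>2$ returning $\gamma_*$ solves both tasks.

**Remark.** Part (i) also holds for the uniform prior on DAGs, that is, for the target proportional to $|\gamma|\,w(\gamma)$, where $|\gamma|$ is the size of the class. One sums over DAGs instead of classes, and only Lemma 6 needs another look.

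In a compatible DAG, only true edges inside or leaving damaged nodes can be reversed. For one node these edges form a tree with at most $2L$ vertices, and an orientation of a tree is determined by its in-degrees. Within this tree, an in-degree above one occurs only at the initial v-structure or at the middle vertex of a triple shielded by a short edge. The in-degrees sum to one less than the number of vertices, so over all these trees only $O(j)$ of them differ from one. Hence $|\gamma|\le2^{k(\gamma)}L^{O(j)}$. The first factor is absorbed into $\theta_+$. The second multiplies the term $12n\theta_+$ by $L^{O(1)}$, which is harmless for large $q$.

## 7. Momentum does not remove the barrier

**Theorem 9.** *Let $1<a<2$ and $\varepsilon>0$. For infinitely many $n$ there is a network in $\mathcal N(3,\rho)$ for which, whp, the Causal Zig-Zag sampler and the Zanella process with target $\pi_1$ both have total variation mixing time at least $\exp(n^{2-a-\varepsilon})$.*

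**Proof.** Take $m=2$, $\mathcal H=\{\{1\},\{2\}\}$ and $q\ge3/\varepsilon$ satisfying (1), and let $M\to\infty$. The nonempty acyclic relations are $R_i=\{(\{i\},3-i)\}$ for $i=1,2$. Put $k_0=\lceil\Gamma/\log^2n\rceil$, so that $\Delta=o(k_0)$.

Let $\mathcal A_i$ consist of the compatible classes with at least $3k_0$ plain edges from $D_{\{i\}}$ to $A_{3-i}$ and at most $k_0$ extra edges that are not plain. These two sets are disjoint by Lemma 5(b).

*Masses.* By Proposition 1 and Lemmas 5–7, the total weight lies between $Z_\emptyset e^{\Gamma-\Delta}$ and $3Z_\emptyset e^{\Gamma+2\Delta}$. By the factor $e^{k(\gamma_0)}$ in Lemma 6, the classes whose core has more than $k_0$ extra edges weigh at most $2Z_\emptyset e^{\Gamma+2\Delta-k_0}$. The compatible classes with fewer than $3k_0$ plain edges from $D$-strands to $A$-strands weigh at most
$$
e^\Delta Z_\emptyset\,(1+n^5)^{3k_0}=Z_\emptyset e^{o(\Gamma)}.
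$$
Subtracting this from $Z_{R_i}$ gives a lower bound on the weight of $\mathcal A_i$, by Lemma 5(d). Altogether,
$$
\pi_1(\mathcal A_i)\ge e^{-4\Delta},\qquad\pi_1\big((\mathcal A_1\cup\mathcal A_2)^c\big)\le e^{-k_0/2}.
$$

*Separation.* Suppose $\gamma\in\mathcal A_1$ and $\eta\in\mathcal A_2$ are neighbours. Then a DAG in $\eta$ has at least $3k_0-1$ extra edges from $D_{\{1\}}$ to $A_2$, and one of them must be plain. So $R(\eta)$ contains both $R_1$ and $R_2$, contradicting Lemma 5(b).

*Flow.* The skeleton of a class in $\mathcal A_i$, or of a neighbour of such a class, consists of a graph of degree at most four and at most $k_0+1$ further edges. Its cliques have size $O(\sqrt{k_0})$, so the class has at most $n^{O(\sqrt{k_0})}=e^{o(k_0)}$ neighbours. Sum over neighbouring pairs $\gamma\in\mathcal A_i$, $\eta\notin\mathcal A_i$. By the separation just shown and Cauchy–Schwarz,
$$
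\sum\pi_1\{\gamma\}\,g\!\left(\frac{\pi_1\{\eta\}}{\pi_1\{\gamma\}}\right)\le\sum\sqrt{\pi_1\{\gamma\}\pi_1\{\eta\}}\le e^{-k_0/4+o(k_0)}.
$$
For either process, this bounds the stationary rate of exits from $\mathcal A_i$.

Choose $i$ with $\pi_1(\mathcal A_i)\le1/2$, and start from the stationary law conditioned on $\mathcal A_i$. The probability of an exit by time $t$ is at most $te^{-k_0/5}$. Thus the distance to stationarity is at least $1/2-o(1)$ at time $e^{k_0/6}\ge\exp(n^{2-a-\varepsilon})$. ∎

## 8. Conclusions

For sparse Gaussian networks, a guarantee of recovering the true class does not extend to sampling the posterior or maximising the score. With a penalty of $a\log n$ per edge and $a>2$, the three tasks coincide. For $1<a<2$, the first remains easy and the other two are NP-hard, although the data are typical and the model is correct. This gives a computational reason, in addition to the statistical one, to scale the penalty with the number of variables.

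The lower bounds are worst-case over networks, and they leave room for fast mixing on particular networks. We have not treated $a\le1$, the boundary $a=2$, or exact marginal likelihoods such as the BGe score. It would be useful to know which networks admit efficient sampling while the posterior is diffuse.

## Appendix A. Exponential moments of likelihood ratios

For a vertex set $S$, define
$$
J_S(\Omega)=\frac N2\Big[\operatorname{tr}(\Sigma_{SS}^{-1}\Omega_{SS})-\log\det(\Sigma_{SS}^{-1}\Omega_{SS})-|S|\Big].
$$
Write $J$ when $S$ is the full vertex set, and put $\varphi_{v,S}=J_{S\cup\{v\}}-J_S$ for $v\notin S$.

Let $U$ be the standardised population residual of $X_v$ given $X_S$, and let $Y=\Sigma_{SS}^{-1/2}X_S$. Let $x_0$, $x_1$ and $x_2$ be the moments of $U^2$, $YU$ and $YY^\top$ computed under $\Omega$. They are linear in $\Omega$, and
$$
\varphi_{v,S}=\frac N2\Big[x_0-1-\log\frac{\Omega_{v|S}}{\Sigma_{v|S}}\Big],\qquad\frac{\Omega_{v|S}}{\Sigma_{v|S}}=x_0-x_1^\top x_2^{-1}x_1. \tag{3}
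$$
In particular, $\ell_\Omega(G)$ is an affine function of $\Omega$ plus $\sum_v\varphi_{v,\operatorname{Pa}_G(v)}$.

Put $z_{v,S}=\sqrt N\big((x_0-1)/\sqrt2,\;x_1\big)\in\mathbb R^{|S|+1}$ and $\delta=1/\log n$. For a large absolute constant $C_0$, let $\mathcal K$ be the compact convex set of matrices satisfying
$$
(1-\delta)\Sigma\preceq\Omega\preceq(1+\delta)\Sigma,\qquad\|z_{v,S}\|^2\le C_0(|S|+1)\log n\quad\text{for all }v,S.
$$

Then $\hat\Sigma\in\mathcal K$ whp. For the first condition, the relative error in operator norm is $O(\sqrt{n/N})$ whp (Davidson and Szarek, 2001). For the second, at $\Omega=\hat\Sigma$ we have $Nx_0\sim\chi^2_N$ and $N\|x_1\|^2/x_0\sim\chi^2_{|S|}$. We use the bound
$$
\mathbb P\big(|\chi^2_l-l|>2\sqrt{lt}+2t\big)\le2e^{-t}
$$
of Laurent and Massart (2000) with $t=3(|S|+1)\log n=o(N)$, and take a union bound.

On $\mathcal K$, expanding the logarithm in (3) gives
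$$
\varphi_{v,S}=\tfrac12(1+O(\delta))\|z_{v,S}\|^2=\tfrac12\|z_{v,S}\|^2+O(|S|+1). \tag{4}
$$
Also, Schur complements are monotone, so on $\mathcal K$ all partial correlations are within $O(\delta)$ of those of $\Sigma$.

Say that a function has *size at most $D$* if it is an affine function plus a sum of terms $\pm\varphi_{v_i,S_i}$ with $\sum_i(|S_i|+1)\le D$.

**Lemma 10.** *If $\Psi$ has size at most $D\ge1$ and $\Psi\le J$ on $\mathcal K$, then for all $t$,*
$$
\mathbb P\big(\hat\Sigma\in\mathcal K,\ \Psi(\hat\Sigma)\ge t\big)\le(\log n)^{O(D)}e^{-t}.
$$

**Proof.** First let $\mathcal C\subseteq\mathcal K$ be nonempty, compact and convex, and let $\Omega_0$ minimise $J$ on $\mathcal C$. The log-likelihood ratio of $\mathrm N(0,\Omega_0)$ against $\mathrm N(0,\Sigma)$ is an affine function of $\hat\Sigma$. It has the same value and gradient as $J$ at $\Omega_0$, so it is at least $J(\Omega_0)$ on $\mathcal C$. Its exponential has mean one, which gives
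$$
\mathbb P(\hat\Sigma\in\mathcal C)\le\exp\big(-\min_{\mathcal C}J\big). \tag{5}
$$

Now cover the range of each $z_{v_i,S_i}$ by closed grid cubes of side $(\log n)^{-1/2}$. By volume, $O(\log n)^{|S_i|+1}$ cubes suffice. This covers $\mathcal K$ by $(\log n)^{O(D)}$ convex cells. On a cell, $\|z_{v_i,S_i}\|^2$ varies by $O(|S_i|+1)$. By (4), $\Psi$ is therefore within $CD$ of an affine function $\Lambda$ on the cell, for a constant $C$.

The part of the cell where $\Psi\ge t$ lies in its convex subset $\{\Lambda\ge t-CD\}$. On that subset $J\ge\Psi\ge t-2CD$. Apply (5) and sum over the cells. ∎

**Proof of Proposition 1.** Put $\Phi_G(\Omega)=\ell_\Omega(G)-\ell_\Omega(G_*)$. The maximised likelihood of $G$ is at most that of the complete graph. The maximised likelihood of $G_*$ is at least the likelihood of $\Sigma$. Together these give $\Phi_G\le J$.

*Size for compatible graphs.* Let $G$ be compatible with $k\ge1$ extra edges. We claim that $\Phi_G$ has size $O(k)$, with a constant depending on $d$. Let $G^\circ$ be $G$ without its extra edges. The difference $\ell_\Omega(G)-\ell_\Omega(G^\circ)$ involves only the heads of these edges, so it has size at most $(2d+3)k$.

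To compare $G^\circ$ with $G_*$, define functions $I_T$ by $J_S=\sum_{T\subseteq S}I_T$. For any DAG $G'$,
$$
\sum_v\varphi_{v,\operatorname{Pa}_{G'}(v)}=\sum_T\chi_{G'}(T)\,I_T.
$$
Here $\chi_{G'}(T)=1$ if some $v\in T$ has all other members of $T$ as parents, and $\chi_{G'}(T)=0$ otherwise. This is the characteristic imset, and $\chi_{G'}(T)$ depends only on the Markov equivalence class of the subgraph induced on $T$ (Hemmecke et al., 2012).

The graphs $G^\circ$ and $G_*$ have the same skeleton. Their v-structures differ only on triples whose ends are joined by an extra edge of $G$. If their imsets differ at $T$, then $T$ contains the ends of an extra edge, and $T$ consists of one vertex and some vertices adjacent to it in $G_*$. There are $O(k)$ such sets, each with at most $d+1$ elements. By Möbius inversion, each corresponding $I_T$ has size $O(1)$. This proves the claim.

*Part (a).* A compatible class with given extra adjacencies is determined by which unshielded triples containing an extra edge are v-structures. This is decided by the directions of at most $(2d+1)k$ edges. So there are at most $2^{(2d+1)k}$ such classes.

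By Lemma 10, the probability that $\hat\Sigma\in\mathcal K$ and that $\Phi_G(\hat\Sigma)>3k\log n$ for some compatible class is at most
$$
\sum_{k\ge1}n^{2k}(\log n)^{O(k)}n^{-3k}=o(1).
$$
Let $\mathcal G_0$ be the event that $\hat\Sigma\in\mathcal K$ and no such class exists. Integrating the tail bound gives
$$
\mathbb E[\mathbf 1_{\mathcal G_0}e^{\Phi_G}]\le1+3k\log n\cdot(\log n)^{O(k)}=(\log n)^{O(k)}.
$$
Since $w(G)=\theta^ke^{\Phi_G}$, this proves (a) for every $\mathcal G\subseteq\mathcal G_0$. The case $E=\emptyset$ is trivial.

*Part (b).* An incompatible $G$ misses a true adjacency or changes the type of an unshielded triple. In either case it implies an independence $x\perp y\mid S$ with $|r_{xy|S}(\Sigma)|\ge\rho$. Its model is contained in that of the complete DAG ordered as $(S,x,y,\text{rest})$ with $x\to y$ removed. Hence on $\mathcal K$,
$$
\Phi_G\le J+\frac N2\log\big(1-r_{xy|S}(\Omega)^2\big)\le J-\frac{\rho^2N}8.
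$$
Apply Lemma 10 to $\Phi_G+\rho^2N/8$, which has size $O(n+|G|)$. Since $J\le Nn$ on $\mathcal K$, integration gives
$$
\mathbb E[\mathbf 1_{\hat\Sigma\in\mathcal K}\,e^{\Phi_G}]\le e^{-\rho^2N/8}(\log n)^{O(n+|G|)}.
$$
Multiply by $\theta^{|G|-|G_*|}$ and sum over incompatible $G$. The result is at most
$$
e^{-\rho^2N/8+O(n\log n)}\big(1+\tilde O(\theta)\big)^{n^2}=e^{-\rho^2N/8+o(N)},
$$
because $a>1$ and $c>1$. By Markov's inequality, the bound in (b) holds whp. Let $\mathcal G$ be the intersection of that event with $\mathcal G_0$. ∎

## Appendix B. Remaining proofs

**Proof of Lemma 7.**

*Step 1: independent strands.* The $w_f$ depend only on the body variables and the last buffer variable of each strand. The covariance matrix of these variables differs entrywise by $O(b^M)$ from that of independent stationary autoregressions with coefficient $b$. Both matrices have eigenvalues bounded above and away from zero. The Kullback–Leibler divergence between the two sample laws is thus $O(Nn^2b^{2M})=o(1)$.

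We may therefore assume that the strands are independent, identically distributed and stationary, with variance $\sigma^2=1/(1-b^2)$.

*Step 2: one edge.* Let $f=(u\to v)$, and condition on the data of either one of its two strands. After projecting out the sample of $X_{v^-}$, one of the two vectors defining $r=r_{uv|v^-}(\hat\Sigma)$ is spherically symmetric in dimension $N-1$. So $r$ has density proportional to $(1-r^2)^{(N-4)/2}$, and $r^2\sim\mathrm{Beta}(\frac12,\frac{N-2}2)$.

This law is stochastically dominated by $\mathrm{Beta}(1,\frac{N-2}2)$, so $\mathbb P(\xi_f\ge t)\le e^{-t(1-2/N)}$. In particular, whp all $\xi_f\le3\log n$, and then all $w_f\le n^3$.

Put $y_f=\log(1+w_f)$. We have $y_f\le w_f\le1$ if $\xi_f\le\alpha$, and $y_f\le1+\xi_f-\alpha$ otherwise. Integrating the tail bound gives
$$
\mathbb E[y_f\mid\text{either strand}]\le\nu,\qquad\mathbb E\,y_f^2\le\nu,\qquad\text{where }\nu=O(\theta\log n). \tag{6}
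$$
The values $r>0$ with $\xi_f\in[\alpha+2,\alpha+3]$ form an interval of length of order $(N\log n)^{-1/2}$. On it the density is of order $\sqrt N\,\theta$. So, for a constant $c_1>0$,
$$
\mathbb P(\xi_f\ge\alpha+2)\ge c_1\theta/\sqrt{\log n}. \tag{7}
$$

*Step 3: factorisation.* We write the formulas for finite $\beta$. For $\beta=\infty$, take limits in the definitions and in the deterministic inequalities.

For two strands $P,P'$, let $o_{PP'}$ be the sum of $w_f^\beta$ over the edges between them, in either direction, that are allowed by $R$. Let $y_{PP'}$ be the sum of $y_f$ over all $2L^2$ edges between them. Define
$$
Y_R=\frac1\beta\sum_{\{P,P'\}}\log(1+o_{PP'}).
$$
Consider the random graph on the strands that contains each pair independently with odds $o_{PP'}$. Then $Z_R^\beta e^{-\beta Y_R}$ is the probability that this graph is a matching. Decreasing events are positively correlated under a product measure (Harris's inequality), so
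$$
0\le Y_R-\log Z_R\le\sum\frac1\beta\log\Big(1+\frac{oo'}{1+o+o'}\Big).
$$
The sum runs over pairs $\{P,P'\},\{P,P''\}$ sharing one strand, with odds $o,o'$.

Each term is at most $3y_{PP'}y_{PP''}$. To see this, let $x,x'$ be the sums of all $w_f$ for the two pairs. Then $o\le x^\beta$ and $\log(1+x)\le y_{PP'}$, and likewise for $x'$. If $x,x'\le1$, the term is at most $xx'\le y_{PP'}y_{PP''}/\log^22$. If, say, $x'>1$, it is at most $\log(1+x)\le y_{PP'}y_{PP''}/\log2$.

The two factors are independent given $P$. By (6) and (1), the bound has expectation at most
$$
3T^3(2L^2\nu)^2=\tilde O(K\cdot nL\theta)=o(\Delta).
$$
The bound does not depend on $R$. Hence whp $0\le Y_R-\log Z_R\le\Delta/2$ for all $R$.

*Step 4: concentration.* For $P\in D_h$ and $P'\in A_i$, let $x_+$ and $x_-$ be the $\ell^\beta$ norms of the weights $w_f$ from $P$ to $P'$ and from $P'$ to $P$, respectively. Put
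$$
\omega(P,P')=\log\frac{\|(1,x_+,x_-)\|_\beta}{\|(1,x_-)\|_\beta},\qquad Y_{hi}=\sum_{P\in D_h,\ P'\in A_i}\omega(P,P').
$$
Then $Y_R=Y_\emptyset+\sum_{(h,i)\in R}Y_{hi}$, and $0\le\omega\le\log(1+x_+)\le y_{PP'}$.

By Step 1, all $Y_{hi}$ have the same mean. We define $\Gamma=W^2\,\mathbb E\omega$ to be this mean. By (6), $\Gamma\le2W^2L^2\nu=\tilde O(K)$.

Terms of $Y_{hi}$ without a common strand are independent. Terms with one common strand are independent given that strand. So (6) gives
$$
\operatorname{Var}Y_{hi}=O(W^2L^4\nu+W^3L^4\nu^2)=\tilde O(KL^2+K^2/W).
$$
By Chebyshev's inequality and (1), whp $|Y_{hi}-\Gamma|\le\Delta/(2M^2)$ for all of the at most $M^2$ pairs $(h,i)$. With Step 3, this proves the displayed estimate of the lemma.

*Step 5: the lower bound on $\Gamma$.* Fix two strands $P,P'$. For an edge $f=(u\to v)$ between them, let $\zeta_f$ be the sum of $X_uU_v/(\sigma\sqrt N)$ over the sample.

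Outside an event of probability $O(n^{-10})$, all sample second moments of the $X$ and $U$ variables of these two strands are within $O(\sqrt{\log n/N})$ of their means. In that case
$$
r_{uv|v^-}(\hat\Sigma)=\zeta_f/\sqrt N+O(\log n/N),\qquad\text{and so}\qquad\xi_f=\zeta_f^2/2+o(1).
$$

Each $\zeta_f$ has mean zero and variance one. For distinct edges with the same direction, the covariance lies in $[0,b]$. For opposite edges $u\to v$ and $v'\to u'$, it equals $\mathbb E[X_uU_{u'}]\,\mathbb E[X_{v'}U_v]/\sigma^2\in[0,1-b^2]$. Thus $\operatorname{Var}(\zeta_f\pm\zeta_{f'})\le4-2b^2$ for $f\ne f'$.

Put $t=\sqrt{2(\alpha-2\log L-1)}$. The summands are uniformly subexponential, so Bernstein's inequality applied to $\pm\zeta_f\pm\zeta_{f'}$ gives
$$
\mathbb P(|\zeta_f|\ge t,\ |\zeta_{f'}|\ge t)\le4\exp\Big(-\frac{(1-o(1))\,t^2}{2-b^2}\Big)=O\big(L^3\theta^{1+b^2/3}\big).
$$
By (1), the sum of these bounds over the fewer than $2L^2$ edges $f'\ne f$ is $o(\theta/\sqrt{\log n})$.

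Let $\mathcal E_f$ be the event that $\xi_f\ge\alpha+2$ and that $\xi_{f'}\le\alpha-2\log L$ for all other edges between $P$ and $P'$. By (7) and the last bound, $\mathbb P(\mathcal E_f)\ge c_1\theta/(2\sqrt{\log n})$. These events are disjoint. If $f$ points from $P$ to $P'$, then on $\mathcal E_f$ we have $x_+\ge e^2$ and $x_-\le1$, so $\omega\ge2-\log2>1$. There are $L^2$ such edges, and $WL\ge n/(3M)$. Hence
$$
\Gamma\ge\frac{c_1W^2L^2\theta}{2\sqrt{\log n}}\ge\frac K{M^2\log n}
$$
for large $M$. ∎
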